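# Stable Successor Feature Sets: Contractive Point-Based Backups of Nearly Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A successor feature set records what every policy can achieve from every state. Brantley, Mehri and Gordon (2021) proved that the exact Bellman backup for these sets is a contraction. The exact iterates can grow without bound, however, and pruning them to a few extreme points can destroy the contraction. We show that bounded size and contraction can be had together, at almost no cost in size.

For $d$ features and a $k$-dimensional state, we construct a pruning rule that is independent of the dynamics and returns $N$ matrices. The pruned backup is a contraction in the original Hausdorff metric, with modulus as close to the discount $\gamma$ as desired. Its fixed point has error $O(N^{-2/(dk-1)}\log N)$. If error is measured by optimal values over all rewards and states, a second rule is monotone, has modulus exactly $\gamma$, and has error $O(N^{-2/(d+k-2)}\log N)$. Both exponents are optimal. The results follow from an order-preserving version of the Dudley and Bronshtein–Ivanov approximation theorems.

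## 1 Introduction

We give a version of dynamic programming for successor feature sets that stores a fixed number of matrices and converges geometrically to a unique limit. Up to logarithmic factors, it needs no more matrices than it takes to write down an answer of the same accuracy in the worst case.

Brantley, Mehri and Gordon (2021), abbreviated BMG below, prove contraction for the exact backup. Their implementation keeps one extreme point in each of finitely many directions, and they observe that this step can magnify a tiny change into a large one. Their guarantee for it concerns a modified update in problems with a stop action. That guarantee has no rate, does not identify a unique limit, and bounds the error in terms of the final Bellman residual. The same difficulty is long known for point-based POMDP solvers (Hauskrecht 2000).

Roughly, we need to round convex sets to polytopes both accurately and stably. The two goals conflict: an accurate rule must move its vertices to follow the shape of the set, and moving vertices tend to amplify perturbations. We resolve the conflict by first smoothing the set with a barrier function that adapts to its shape. After smoothing, the effect of a vertex's motion is dominated by the direct effect of the perturbation, in every direction where that vertex is extreme.

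Our contributions are:

- a contraction theorem for backups of bounded size, in the metric of BMG (Theorem 2);
- a monotone version with modulus exactly $\gamma$, whose size exponent is additive in $d$ and $k$ (Theorem 3);
- lower bounds showing that both exponents are optimal, and that no rule that selects among existing vertices can be continuous (Theorem 4 and Proposition 1).

All proofs are in the supplementary material at the end.

## 2 Background and Notation

### Models

We use the predictive state representations (PSRs) of BMG, which include POMDPs and MDPs. There are finitely many actions $a$ and observations $o$, transition operators $T_{ao}\in\mathbb R^{k\times k}$, and feature matrices $F_a\in\mathbb R^{d\times k}$. We assume $dk\ge2$ and $0\le\gamma<1$.

The valid states form a compact set $S$ that spans $\mathbb R^k$ and lies in a hyperplane $u^Tq=1$. For each $q\in S$ and each action $a$,
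$$T_{ao}q=p_oq_o,\qquad q_o\in S,\quad p_o\ge0,\quad \textstyle\sum_op_o=1. \tag{1}$$
In a POMDP, $S$ is the probability simplex.

Given a norm $\|\cdot\|_{\rm feat}$ on features, put $\|X\|=\max_{q\in S}\|Xq\|_{\rm feat}$. Write $\operatorname{dist}$ for the resulting Hausdorff metric on compact sets of matrices.

### Successor feature sets

The exact backup is
$$\mathcal BK=\operatorname{conv}\bigcup_a\Big[F_a+\gamma\sum_oKT_{ao}\Big],$$
where sums of sets are Minkowski sums. The theorem of BMG is
$$\operatorname{dist}(\mathcal BK,\mathcal BK')\le\gamma\operatorname{dist}(K,K'). \tag{2}$$
It rests on the estimate $\|\sum_oX_oT_{ao}\|\le\max_o\|X_o\|$, which follows from (1). The fixed point of $\mathcal B$ is the successor feature set $\Phi$. The optimal value of state $q$ under reward weights $r$ is $\max_{X\in\Phi}r^TXq$.

| Symbol | Meaning |
|---|---|
| $R$ | $2\max_a\Vert F_a\Vert/(1-\gamma)$, assumed positive |
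| $\mathcal K_R$ | nonempty compact convex subsets of the ball of radius $R$ |
| $h_K(M)$ | support function $\max_{X\in K}\langle X,M\rangle$ |
| $\Delta_d$ | probability simplex in $\mathbb R^d$ |
| $V_K(r,q)$ | $\max_{X\in K}r^TXq$, a function on $\Delta_d\times S$ |
| $L_\epsilon$ | $\epsilon^{-1}\log(1/\epsilon)$ |

The set $\Phi$ lies in the ball of radius $R/2$.

## 3 Limits of Keeping Extreme Points

Point-based methods usually prune by discarding vertices. This cannot give a stable rule, however the vertices are chosen. Choosing them by fixed directions also loses accuracy.

**Proposition 1.** *Work in a Euclidean space of dimension $D\ge2$.*

*(a) Every rule that maps each polytope to the convex hull of between $1$ and $N$ of its own vertices is discontinuous.*

*(b) For any $N$ fixed directions, there is a convex set in the unit ball for which keeping one maximizer per direction has Hausdorff error at least $c_DN^{-1/(D-1)}$.*

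So our rules will create new points.

## 4 Contractive Backups

Our first result extends (2) to backups of bounded size.

**Theorem 2.** *Let $D=dk$, $0<\eta\le1$ and $0<\epsilon\le1/2$. There is a rule $\Pi$, depending only on the norm and on $R,\eta,\epsilon$, that maps each $K\in\mathcal K_R$ to a polytope with at most*
$$N=C_D\,\eta^{-3D}L_\epsilon^{(D-1)/2}$$
*vertices and satisfies*
$$K\subseteq\Pi K,\qquad \operatorname{dist}(\Pi K,K)\le\epsilon R,\qquad \operatorname{dist}(\Pi K,\Pi K')\le(1+\eta)\operatorname{dist}(K,K'). \tag{3}$$
*Such a rule exists in every normed space of dimension $D\ge 2$.*

*If $\epsilon\le(1-\gamma)/2$ and $(1+\eta)\gamma<1$, then $\Pi\mathcal B$ is a contraction of $\mathcal K_R$ with modulus $(1+\eta)\gamma$. Its unique fixed point $\hat\Phi$ has at most $N$ vertices, contains $\Phi$, and satisfies $\operatorname{dist}(\hat\Phi,\Phi)\le\epsilon R/(1-\gamma)$.*

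Taking $\eta=\epsilon$ and dividing $\Pi K$ by $1+\eta$ gives a nonexpansive rule with error at most $2\epsilon R$. So modulus exactly $\gamma$ is also available in the Hausdorff metric, at a larger size that is still polynomial in $1/\epsilon$.

For planning, only the directions $rq^T$ matter, and we can do better. We state the result for $r\in\Delta_d$. Negating features handles the other sign patterns, so $2^d$ independent copies cover all rewards.

**Theorem 3.** *Let the feature norm be $\ell_\infty$, and let $0<\epsilon\le1/2$. There is a rule $\Pi$, depending only on $S,d,R,\epsilon$, that maps each nonempty compact set of matrices to a polytope with at most*
$$N=C_{d,k}\,L_\epsilon^{(d+k-2)/2}$$
*vertices and has the following properties.*

*(a) If $V_K\le V_{K'}$, then $V_{\Pi K}\le V_{\Pi K'}$.*

*(b) $\|V_{\Pi K}-V_{\Pi K'}\|_\infty\le\|V_K-V_{K'}\|_\infty$.*

*(c) $V_{\Pi K}\le V_K$ always, and $V_{\Pi K}\ge V_K-\epsilon R$ for $K\in\mathcal K_R$.*

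*The backup $\Pi\mathcal B$ has a unique fixed point $\hat\Phi$. From any starting set, the iterates $K_{t+1}=\Pi\mathcal BK_t$ satisfy*
$$\|V_{K_t}-V_{\hat\Phi}\|_\infty\le\gamma^t\|V_{K_0}-V_{\hat\Phi}\|_\infty .$$
*Moreover $0\le V_\Phi-V_{\hat\Phi}\le\epsilon R/(1-\gamma)$. For every $r$ and $q$, the policy that uses one-step lookahead with $V_{\hat\Phi}$ earns at least $V_{\hat\Phi}(r,q)$.*

Neither size bound depends on the number of actions or observations. Neither exponent can be improved, even by a method that knows $\Phi$ and ignores stability.

**Theorem 4.** *Use the feature norm $\ell_\infty$. For all $d,k,\gamma,N$ there is a $k$-state POMDP in which every polytope $K$ with at most $N$ vertices satisfies*
$$\operatorname{dist}(K,\Phi)\ge c_{d,k}\,R\,N^{-2/(dk-1)}.$$
*There is also one in which every such polytope satisfies $\|V_K-V_\Phi\|_\infty\ge c_{d,k}\,R\,N^{-2/(d+k-2)}$.*

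## 5 Monotone Pruning

Both upper bounds come from one result about convex functions. Write $|\cdot|$ for the Euclidean norm, and let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^D$.

Fix $n\ge1$ and $b\ge1$. A *patch* is the image of the unit ball under a smooth map $\chi:\mathbb R^n\to\mathbb R^D$. We require that $\chi$ and its first two derivatives have norm at most $b$ on $\{|z|\le3\}$.

**Theorem 5.** *Let $Z$ be a union of $J$ patches, and let $0<\epsilon\le1/2$. We can assign to every $f\in\mathcal F$ a list of at most $CJL_\epsilon^{n/2}$ affine functions, with $C=C(D,n,b)$, whose maximum $Pf$ has the following properties.*

*(a) $P(f+c)=Pf+c$ for constants $c$. If $f\le g$ on $\mathbb R^D$, then $Pf\le Pg$ on $Z$.*

*(b) $Pf\le f$ on $\{|x|\le b\}$, and $Pf\ge f-\epsilon$ on $Z$.*

The construction uses a temperature $\tau$ of order $1/L_\epsilon$ and a spacing $\delta$ equal to a small multiple of $\sqrt\tau$. Put $\Omega=\{|x|\le3b\}$, $\alpha=D+1$ and $\kappa=6b$. Let $Y$ be a $\delta$-net of $\{|y|\le2\}\subset\mathbb R^n$ with at most $(5/\delta)^n$ points.

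**Algorithm 1: Monotone pruning**

1. For each affine function $\ell$ with $\ell<f$ on $\Omega$, define the barrier
$$G(\ell)=\tau\log\int_\Omega\big(f(x)-\ell(x)\big)^{-\alpha}\,dx.$$
2. Define the smoothed function $\tilde f(x)=\max_\ell\,[\ell(x)-G(\ell)]$.
3. For each patch map $\chi$ and each $y\in Y$, find the *anchor*
$$z_y=\arg\min_{|z|\le3}\Big[\tilde f(\chi(z))+\frac\kappa2|z-y|^2\Big].$$
4. Return the tangent planes of $\tilde f$ at the points $\chi(z_y)$, each lowered by $C_0\tau$. The constant $C_0$ is given in Lemma 8.

To see why this preserves order, suppose we raise $f$ slightly. Each returned plane rises because the barrier falls. It also tilts, because its anchor and slope move. The barrier's polynomial tails bound the tilt by a constant times the rise, in a local norm determined by $f-\ell$. Meanwhile, the anchors are dense enough that a plane is maximal only where it nearly touches $\tilde f$. At such points the tilt has too little leverage to cancel the rise.

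## 6 Feature Matching

The fixed point in Theorem 2 contains $\Phi$, so it can certify that a target feature vector is unachievable. A slight shrinkage gives an inner approximation whose points can be matched exactly.

**Corollary 6.** *Fix a model with $D'=\dim\Phi\ge2$, and fix $\eta\in(0,1]$ with $(1+\eta)\gamma<1$. Consider the compact convex subsets of the affine hull of $\Phi$ that lie within distance $R$ of $\Phi$. For all small $\epsilon$, there is a pruned backup on these sets with modulus $(1+\eta)\gamma$ and $N=O(L_\epsilon^{(D'-1)/2})$ vertices, whose fixed point satisfies*
$$\hat\Phi\subseteq\mathcal B\hat\Phi\subseteq\Phi,\qquad \operatorname{dist}(\hat\Phi,\Phi)=O(\epsilon).$$
*One stochastic controller with at most $N$ nodes realizes every matrix in $\hat\Phi$, through the choice of its initial distribution.*

This variant needs the affine hull of $\Phi$ and a relative ball inside $\Phi$, so its constants depend on the model.

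## 7 Special Cases

With one feature, Theorem 3 concerns ordinary POMDP or PSR value iteration. It gives a monotone $\gamma$-contraction on lists of $O(L_\epsilon^{(k-1)/2})$ alpha-vectors. The standard guarantees for fixed belief grids and for point-based value iteration use order $\epsilon^{-(k-1)}$ points.

Theorem 3 also gives monotone iterates without a stop action. Take $\epsilon\le(1-\gamma)/2$, and start from the single matrix $-R\mathbf 1u^T$, whose value is $-R$ everywhere. Its exact backup has value at least $-(1+\gamma)R/2$. By (a) and (c), its pruned backup has value at least $-R$. So the values increase to $V_{\hat\Phi}$, and each is a valid lower bound.

In an MDP with $d\ge2$, we can apply (3) separately to each set $\Phi e_s\subset\mathbb R^d$. The pruned backup then contracts the largest per-state Hausdorff distance, using $O(L_\epsilon^{(d-1)/2})$ points per state.

## 8 Implementation

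The rules access their input only through its support function, and
$$h_{\mathcal BK}(M)=\max_a\Big[\langle F_a,M\rangle+\gamma\sum_oh_K(MT_{ao}^T)\Big].$$
So the Minkowski sums never need to be expanded. The remaining steps are convex optimization and integration in dimension at most $dk+1$.

These steps need not be exact. If each backup is computed to within $\xi$ in the relevant metric, contraction keeps all iterates within $\xi/(1-\beta)$ of the ideal ones, where $\beta$ is the modulus. Our constants grow rapidly with $dk$, and we make no claim about running time or practical performance.

## 9 Related Work

The representation and the exact contraction theorem are due to BMG. Related set-valued methods appear in multi-objective planning (Barrett and Narayanan 2008; Alegre et al. 2023) and repeated games (Judd, Yeltekin and Conklin 2003). Recent contraction theorems for other exact operators include those of Yu and Lengyel (2026) and Preuett, Zhang and Ahmad (2026).

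Composing a backup with a nonexpansive approximator is the strategy of Gordon (1995). Belief-grid interpolation fits this pattern and has a first-order error guarantee (Lovejoy 1991; Hauskrecht 2000). The standard bounds for point-based value iteration are also first order, and they do not give contraction (Pineau, Gordon and Thrun 2006). Spaan and Vlassis (2005) enforce improvement at the sampled beliefs.

Closest in aim is the max-plus finite element method (Akian, Gaubert and Lakhoua 2008; see also Gaubert, McEneaney and Qu 2011). Its projections are nonexpansive, and with concave quadratic basis functions it can reach second-order accuracy. Those approximations are generally nonconvex, so they are not lists of alpha-vectors or successor feature matrices.

The size $\epsilon^{-(D-1)/2}$ for approximating a single convex body is due to Dudley (1974) and Bronshtein and Ivanov (1975). Our anchors are a functional form of their construction, in the coordinates of Minty (1962). Theorem 4 adapts the usual curvature lower bound. Generalized Steiner points give Lipschitz selections from convex sets (Dentcheva 1998), and Cohen et al. (2022) study stable nonlinear approximation in general. We know of no earlier polytope approximation with the optimal exponent that is order preserving or has Lipschitz constant near one.

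Our barrier is modeled on the universal and entropic barriers (Nesterov and Nemirovskii 1994; Güler 1996; Bubeck and Eldan 2015), and local norms are a standard tool from that literature. The fact that monotone maps commuting with constants are nonexpansive is classical (Crandall and Tartar 1980).

## 10 Conclusion

The contraction theorem for successor feature sets survives pruning, provided the pruning rule may create new points. The resulting backups have unique fixed points, geometric convergence, error bounds known in advance, and optimal size exponents.

Three gaps remain. We do not know whether the logarithm is necessary. We do not know whether modulus exactly $\gamma$ is compatible with the optimal exponent in the full Hausdorff metric. Finally, our upper and lower bounds do not match in their dependence on $1-\gamma$.

# Supplementary material

## A Monotonicity of pruning

This section proves Theorem 5. Constants $c,C,C_i$ are positive and depend only on $D,n,b$. We take $\tau$ smaller than such a constant.

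### A.1 Local norms

Fix $f\in\mathcal F$. The affine functions $\ell$ with $\ell<f$ on $\Omega$ form an open convex set, on which $G$ is smooth. For such an $\ell$, let $w=f-\ell$. Let $\mathbb E$ denote expectation on $\Omega$ under the density proportional to $w^{-\alpha}$. For an affine function $v$, define
$$\|v\|_\ell=\max_\Omega|v|/w.$$
Differentiating under the integral gives
$$G'(\ell)[v]=\tau\alpha\,\mathbb E[v/w],\qquad G''(\ell)[v,v]=\tau\alpha\,\mathbb E[(v/w)^2]+\tau\alpha^2\operatorname{Var}(v/w). \tag{4}$$

**Lemma 7.** *For every affine $v$,*
$$G''(\ell)[v,v]\ge c\tau\|v\|_\ell^2. \tag{5}$$
*If $\|v\|_\ell\le1/2$, then $\ell+v<f$ on $\Omega$, and*
$$G(\ell+v)\le G(\ell)+G'(\ell)[v]+C_1\tau\|v\|_\ell^2. \tag{6}$$

*Proof.* Let $w$ attain its minimum $w_0$ over $\Omega$ at $x_0$, and let $Q=\{x\in\Omega:w(x)\le2w_0\}$. This is a convex body. By convexity, for $x\in\Omega$ and $t\ge1$,
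$$w(x)\le tw_0\quad\Longrightarrow\quad x_0+(x-x_0)/t\in Q. \tag{7}$$
So $\operatorname{vol}\{x\in\Omega:w\le tw_0\}\le t^D\operatorname{vol}Q$. Summing over dyadic ranges of $w$, and using $\alpha=D+1$, gives
$$\int_\Omega w^{-\alpha}\le\sum_{j\ge0}(2^jw_0)^{-\alpha}\,2^{(j+1)D}\operatorname{vol}Q=2^{D+1}w_0^{-\alpha}\operatorname{vol}Q.$$

Let $|v|$ attain its maximum $m$ over $Q$ at $x_1$. The set $x_1+(Q-x_1)/4$ lies in $Q$ and has volume $4^{-D}\operatorname{vol}Q$. On it, $|v|\ge m/2$ and $w\le2w_0$. Hence $\mathbb E[(v/w)^2]\ge cm^2/w_0^2$.

Now take any $x\in\Omega$. Put $t=w(x)/w_0$ and $x'=x_0+(x-x_0)/t$, which lies in $Q$ by (7). Then
$$|v(x)|=|tv(x')-(t-1)v(x_0)|\le2tm.$$
So $\|v\|_\ell\le2m/w_0$, and (5) follows from (4).

For (6), note that the slack stays at least $w/2$ along the segment from $\ell$ to $\ell+v$. By (4), the second derivative along this segment is at most $4\alpha(\alpha+1)\tau\|v\|_\ell^2$. Apply Taylor's theorem. ∎

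### A.2 Smoothing

**Lemma 8.** *For $|x|<2b$, the maximum defining $\tilde f(x)$ is attained at a unique $\ell_x$, characterized by*
$$G'(\ell_x)[v]=v(x)\quad\text{for all affine }v. \tag{8}$$
*On this ball, $\tilde f$ is smooth and convex, its tangent plane at $x$ is $\ell_x-G(\ell_x)$, and*
$$f-C\tau\log(1/\tau)\le\tilde f\le f+C_0\tau. \tag{9}$$
*Also, $|\nabla\tilde f(x)|\le3$ for $|x|\le b$.*

*Proof.* Take any $\ell<f$ on $\Omega$, and put $s=w(x)$. The unit ball around $x$ lies in $\Omega$, and $f$ is 1-Lipschitz, so $|\nabla\ell|\le1+s$. Therefore $w\le2s$ on the ball of radius $s/(2+s)$ around $x$. It follows that
$$\int_\Omega w^{-\alpha}\ge c\,s^{-1}(2+s)^{-D}\ge c\,(2+s)^{-\alpha}.$$
For $\alpha\tau\le1/2$, this gives
$$\ell(x)-G(\ell)\le f(x)-s+\alpha\tau\log(2+s)+C\tau\le f(x)-s/2+C_0\tau. \tag{10}$$
This proves the upper bound in (9). For the lower bound, take a supporting plane of $f$ at $x$ and lower it by $\tau$. Its slack is at least $\tau$, so its barrier is at most $C\tau\log(1/\tau)$.

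By (10), a maximizing sequence has bounded $s$, and hence bounded coefficients. On a bounded family of affine functions, $w$ has a uniform Lipschitz constant. Integrating near the minimizer of $w$ then shows that $\int_\Omega w^{-\alpha}$ grows at least like $1/w_0$ as $w_0\to0$. So a maximizing sequence stays away from the boundary of the domain of $G$, and the maximum is attained.

By (5), $G''$ is positive definite. This gives uniqueness and (8), and the implicit function theorem gives smoothness. As a supremum of affine functions, $\tilde f$ is convex, and the maximizing function is its tangent plane.

Finally, for small $\tau$, (9) gives $|\tilde f-f|\le1$. For $|x|\le b$ and $\rho<b$, convexity then yields $\rho|\nabla\tilde f(x)|\le\rho+2$. Let $\rho\to b$, and recall that $b\ge1$. ∎

### A.3 Anchors

**Lemma 9.** *Each anchor is unique and satisfies $|z_y|<3$. At every $x\in Z$, the tangent plane at some anchor is at least $\tilde f(x)-48b\delta^2$.*

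*Proof.* Fix a patch map $\chi$, and put $\psi=\tilde f\circ\chi$. On $\{|z|\le3\}$, Lemma 8 gives $|\nabla\psi|\le3b=\kappa/2$ and $\nabla^2\psi\succeq-(\kappa/2)I$. So the objective in step 3 of Algorithm 1 is strongly convex.

At the minimizer $z_y$, the derivative of the objective toward $y$ is nonnegative. This gives $|z_y-y|\le1/2$. So $z_y$ is interior, and
$$z_y+\nabla\psi(z_y)/\kappa=y. \tag{11}$$

Let $x=\chi(z)$ with $|z|\le1$. The point $z+\nabla\psi(z)/\kappa$ has norm at most $3/2$, so it is within $\delta$ of some $y\in Y$. The map $z\mapsto z+\nabla\psi(z)/\kappa$ has symmetric derivative $\succeq I/2$. Hence
$$|z-z_y|\le2\delta,\qquad|\nabla\psi(z)-\nabla\psi(z_y)|\le3\kappa\delta.$$

Put $x'=\chi(z_y)$, $p=\nabla\tilde f(x)$ and $p'=\nabla\tilde f(x')$. We use convexity, and then expand $\chi$ at $z$ for the term in $p$ and at $z_y$ for the term in $p'$:
$$
\begin{aligned}
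\tilde f(x)-\tilde f(x')-p'\cdot(x-x')&\le(p-p')\cdot(x-x')\\
&\le(\nabla\psi(z)-\nabla\psi(z_y))\cdot(z-z_y)+3b|z-z_y|^2\\
&\le48b\delta^2.
\end{aligned}
$$
This is the claimed bound. ∎

### A.4 Monotonicity: key step

Let $f\le g$ belong to $\mathcal F$. Put $\varphi=g-f\ge0$ and $f_t=f+t\varphi$, so that $f_t\in\mathcal F$ for $t\in[0,1]$. The barrier $G(t,\ell)$ of $f_t$ is jointly smooth. Subscripts on $G$ denote partial derivatives, and dots denote derivatives in $t$.

Fix $\chi$ and $y$. Let $z(t)$ be the anchor for $f_t$, and let $\ell(t)$ be the maximizer of Lemma 8 at $\chi(z(t))$. Both are smooth in $t$, by the implicit function theorem applied first to (8) and then to (11). The corresponding tangent plane is
$$\lambda_t=\ell(t)-G(t,\ell(t)).$$

**Lemma 10.** *There is a constant $\sigma\in(0,1/2]$ with the following property. If $|x|\le b$ and $\tilde f_t(x)-\lambda_t(x)\le\sigma^2\tau$, then $\dot\lambda_t(x)\ge0$.*

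*Proof.* Put $\Gamma=-G_t=\tau\alpha\,\mathbb E[\varphi/w]\ge0$. Then
$$\dot\lambda_t(x)=\Gamma+\big(\dot\ell(x)-G_\ell[\dot\ell]\big). \tag{12}$$
We will show that the second term is at most $\Gamma$ in absolute value.

*First we bound $\dot\ell$.* Differentiating the first formula in (4) gives
$$G_{t\ell}[v]=-\tau\alpha(\alpha+1)\,\mathbb E[v\varphi/w^2]+\tau\alpha^2\,\mathbb E[v/w]\,\mathbb E[\varphi/w].$$
Since $\varphi\ge0$, it follows that
$$|G_{t\ell}[v]|\le(2\alpha+1)\,\Gamma\,\|v\|_\ell. \tag{13}$$
Equations (8) and (11) read
$$G_\ell[v]=v(\chi(z)),\qquad\nabla(\ell\circ\chi)(z)+\kappa(z-y)=0.$$
Differentiating them in $t$ gives
$$G_{\ell\ell}[\dot\ell,v]+G_{t\ell}[v]=\nabla(v\circ\chi)(z)\cdot\dot z,\qquad\nabla(\dot\ell\circ\chi)(z)=-W\dot z,$$
where $W=\nabla^2(\ell\circ\chi)(z)+\kappa I$. The slope of $\ell$ is at most 3, so $W\succeq0$. Taking $v=\dot\ell$ yields
$$G_{\ell\ell}[\dot\ell,\dot\ell]+G_{t\ell}[\dot\ell]=-\dot z^TW\dot z\le0.$$
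Together with (5) and (13), this gives
$$\|\dot\ell\|_\ell\le C_2\Gamma/\tau. \tag{14}$$

*Next we use the small gap at $x$.* Let $\|v\|_\ell=\sigma$. The function $\ell+v$ is a candidate in the maximum defining $\tilde f_t(x)$, so
$$(\ell+v)(x)-G(t,\ell+v)\le\lambda_t(x)+\sigma^2\tau.$$
By (6), $v(x)-G_\ell[v]\le(1+C_1)\sigma^2\tau$. The left side is linear in $v$. Therefore every affine $v$ satisfies
$$|v(x)-G_\ell[v]|\le(1+C_1)\,\sigma\tau\,\|v\|_\ell. \tag{15}$$

Substituting (14) and (15) into (12) gives
$$\dot\lambda_t(x)\ge\Gamma\big(1-(1+C_1)C_2\sigma\big).$$
Choose $\sigma=\min\{1/2,\ 1/((1+C_1)C_2)\}$. ∎

### A.5 Monotonicity: rest of the proof

Choose $\delta$ so that $48b\delta^2=\sigma^2\tau$, and fix $x\in Z$. The function $t\mapsto Pf_t(x)$ is a maximum of finitely many smooth functions.

By Lemma 9, every tangent plane that attains this maximum is within $\sigma^2\tau$ of $\tilde f_t(x)$. By Lemma 10, its derivative is nonnegative. So $Pf_t(x)$ is Lipschitz in $t$ with nonnegative right derivative, and $Pf(x)\le Pg(x)$.

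Adding a constant to $f$ adds the same constant to $\tilde f$ and leaves the anchors unchanged. This completes (a).

By (9) and Lemma 9, we have $Pf\le f$ on $\{|x|\le b\}$ and $Pf\ge f-C\tau\log(1/\tau)$ on $Z$. Taking $\tau=c/L_\epsilon$ with $c$ small gives (b). The list has at most $J(5/\delta)^n\le CJL_\epsilon^{n/2}$ members. Theorem 5 is proved. ∎

## B Convergence of pruned dynamic programming

### B.1 Extending functions

We want the output to depend on the input only through a chosen bounded set $Z_0\subset\mathbb R^D$. For a bounded function $V$ on $Z_0$, define
$$EV(x)=\sup\{\ell(x):\ell\text{ affine},\ |\nabla\ell|\le1,\ \ell\le V\text{ on }Z_0\}.$$
Then $EV\in\mathcal F$ and $EV\le V$ on $Z_0$. Equality holds on $Z_0$ if $V$ is the restriction of a member of $\mathcal F$.

The map $E$ preserves order and commutes with constants. Applying $PE$ to the inequality $V\le V'+\sup_{Z_0}|V-V'|$, and then exchanging $V$ and $V'$, gives
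$$\sup_Z|PEV-PEV'|\le\sup_{Z_0}|V-V'|. \tag{16}$$

### B.2 Proof of Theorem 2

**Directions.** Rescale so that $R=1$. By John's theorem, we can choose a Euclidean structure with $|X|\le\|X\|\le\sqrt D|X|$. Let $\|\cdot\|_*$ be the dual norm. For compact convex sets,
$$\operatorname{dist}(K,K')=\max_{\|M\|_*=1}|h_K(M)-h_{K'}(M)|.$$

Put $\theta=\eta/3$. Let $U$ be the convex hull of a symmetric $(\theta/2)$-net of the unit sphere of $\|\cdot\|$. We can choose it with $J\le(C/\eta)^D$ vertices, and it satisfies
$$\|M\|_*/(1+\theta)\le h_U(M)\le\|M\|_*.$$
Set $Z=\{h_U=1\}$ and $Z_0=\{h_U\le1+\theta\}$. Then $\|M\|_*\ge1$ on $Z$, and $\|M\|_*\le(1+\theta)^2\le1+\eta$ on $Z_0$.

Both sets lie in the Euclidean ball of radius $2\sqrt D$. The set $Z$ consists of the $J$ facets of the polar of $U$. Each facet lies in an affine patch with $n=D-1$ and $b=14\sqrt D$. Take $P$ from Theorem 5 for these patches, with accuracy $\epsilon'=\epsilon\theta/2$.

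**The rule.** Given $K\in\mathcal K_1$, let $f=E(h_K|_{Z_0})$, which equals $h_K$ on $Z_0$. From the list defining $Pf$, keep the functions $\ell(M)=\langle X,M\rangle+c$ that are maximal at some $M\in Z$. At such a point, Theorem 5(b) gives
$$\ell(M)\ge h_K(M)-\epsilon',\qquad \ell((1+\theta)M)\le(1+\theta)h_K(M).$$
Since $\ell((1+\theta)M)=(1+\theta)\ell(M)-\theta c$, these inequalities imply $c\ge-(1+\theta)\epsilon'/\theta\ge-\epsilon$. Define
$$\Pi K=\operatorname{conv}\bigcup_{\text{kept }(X,c)}\big[X+(c+\epsilon)U\big].$$
Because $c+\epsilon\ge0$ and $h_U=1$ on $Z$, we have $h_{\Pi K}=Pf+\epsilon$ on $Z$.

It follows that $0\le h_{\Pi K}-h_K\le\epsilon$ on $Z$, which gives the first two claims in (3). The third follows from (16):
$$\operatorname{dist}(\Pi K,\Pi K')\le\sup_Z|h_{\Pi K}-h_{\Pi K'}|\le\sup_{Z_0}|h_K-h_{K'}|\le(1+\eta)\operatorname{dist}(K,K').$$
The polytope has at most $CJ^2L_{\epsilon'}^{(D-1)/2}$ vertices. Since $L_{\epsilon'}\le C\eta^{-2}L_\epsilon$, this is within the stated bound.

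**The iteration.** Return to general $R$. For $K\in\mathcal K_R$, the set $\mathcal BK$ lies in the ball of radius $(1+\gamma)R/2$. So $\Pi\mathcal BK\in\mathcal K_R$ when $\epsilon\le(1-\gamma)/2$.

The space $\mathcal K_R$ is complete, so (2), (3) and the Banach fixed-point theorem give a unique fixed point $\hat\Phi$. It satisfies
$$\operatorname{dist}(\hat\Phi,\Phi)\le\operatorname{dist}(\Pi\mathcal B\hat\Phi,\mathcal B\hat\Phi)+\operatorname{dist}(\mathcal B\hat\Phi,\mathcal B\Phi)\le\epsilon R+\gamma\operatorname{dist}(\hat\Phi,\Phi).$$
Finally, $\hat\Phi\supseteq\mathcal B\hat\Phi$, and $\mathcal B$ preserves inclusion. So $\hat\Phi$ contains every $\mathcal B^t\hat\Phi$, and hence their limit $\Phi$. ∎

### B.3 Proof of Theorem 3

**Coordinates.** Choose $k$ states in $S$ whose determinant has the largest absolute value, and use them as a basis. By Cramer's rule, all states now have coordinates in $[-1,1]$. These coordinates sum to one. A matrix with $\|X\|\le R$ has entries in $[-R,R]$, so its Frobenius norm is at most $R'=R\sqrt{dk}$.

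Identify $\Delta_d\times S$ with $Z_0=\{rq^T:r\in\Delta_d,\ q\in S\}$. Row and column sums recover $r$ and $q$. The first $d-1$ coordinates of $r$ and the first $k-1$ coordinates of $q$ parametrize $Z_0$ by a polynomial map. After scaling these parameters, $Z_0$ lies in a single patch with $n=d+k-2$ and $b=b(d,k)$.

The entries of each $M\in Z_0$ sum to one. So on $Z_0$, the affine function $\langle X,M\rangle+c$ is represented by the matrix $X+c\mathbf 1\mathbf 1^T$.

**The rule.** Take $P$ with accuracy $\epsilon/\sqrt{dk}$. For bounded $V$ on $Z_0$, set
$$\mathcal PV=R'\,PE(V/R').$$
Let $\Pi K$ be the convex hull of the matrices representing the list for $\mathcal PV_K$. Then $V_{\Pi K}=\mathcal PV_K$ on $Z_0$. The size bound and properties (a)–(c) follow from Theorem 5 and Section B.1.

**The iteration.** In the notation of (1), define
$$\mathcal TV(r,q)=\max_a\Big[r^TF_aq+\gamma\sum_op_oV(r,q_o)\Big].$$
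This is a monotone $\gamma$-contraction on bounded functions, and $V_{\mathcal BK}=\mathcal TV_K$. By (16), $\mathcal P\mathcal T$ is also a $\gamma$-contraction. Let $\hat V$ be its unique fixed point.

The list computed for $\mathcal P\mathcal T\hat V$ defines a polytope $\hat\Phi$ with value $\hat V$. Since $\Pi K$ depends only on $V_K$, this polytope is the unique fixed point of $\Pi\mathcal B$. The convergence rate follows from contraction. By (c),
$$\|\hat V-V_\Phi\|_\infty\le\|\mathcal P\mathcal T\hat V-\mathcal P\mathcal TV_\Phi\|_\infty+\|\mathcal PV_\Phi-V_\Phi\|_\infty\le\gamma\|\hat V-V_\Phi\|_\infty+\epsilon R.$$

Property (c) also gives $\hat V\le\mathcal T\hat V$. Let $V^\pi$ be the value of the policy that always picks a maximizing action in $\mathcal T\hat V$. Then
$$\sup(\hat V-V^\pi)\le\gamma\sup(\hat V-V^\pi).$$
Hence $\hat V\le V^\pi\le V_\Phi$. ∎

## C Feature matching

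*Proof of Corollary 6.* Let $\mathcal H$ be the affine hull of $\Phi$. The set $F_a+\gamma\sum_o\mathcal HT_{ao}$ is the affine hull of $F_a+\gamma\sum_o\Phi T_{ao}\subseteq\Phi$. So $\mathcal B$ maps subsets of $\mathcal H$ to subsets of $\mathcal H$.

Suppose $\Phi$ contains the relative ball of radius $\rho$ around $X_0$. The sets in the corollary lie within $2R$ of $X_0$. Take $\Pi$ from (3) in the space $\mathcal H-X_0$, with radius $2R$, and put
$$\Pi'K=X_0+\frac{\Pi(K-X_0)}{1+4\epsilon R/\rho}.$$
This rule is $(1+\eta)$-Lipschitz and has error $O(\epsilon)$. For small $\epsilon$, the map $\Pi'\mathcal B$ therefore preserves the class of sets in the corollary. Its unique fixed point $\hat\Phi$ is within $O(\epsilon)$ of $\Phi$.

For small $\epsilon$, comparing support functions shows that $K=\mathcal B\hat\Phi$ contains the relative ball of radius $\rho/2$ around $X_0$. So the relative $2\epsilon R$-neighborhood of $K-X_0$ lies inside $(1+4\epsilon R/\rho)(K-X_0)$. This gives $\hat\Phi=\Pi'K\subseteq K$. Iterating $\mathcal B$ then gives $\mathcal B\hat\Phi\subseteq\Phi$.

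Let $X_i$ be the vertices of $\hat\Phi$. Since $X_i\in\mathcal B\hat\Phi$, there are probability distributions $\pi(\cdot\mid i)$ and $\pi(\cdot\mid i,a,o)$ such that
$$X_i=\sum_a\pi(a\mid i)\Big[F_a+\gamma\sum_{o,j}\pi(j\mid i,a,o)X_jT_{ao}\Big].$$
These are the evaluation equations of a stochastic controller. Their solution is unique by the estimate following (2), so node $i$ has successor feature matrix $X_i$. Randomizing the initial node realizes every convex combination. ∎

## D Lower bounds

*Proof of Proposition 1.* For (a), rotate a regular $m$-gon, with $m>\max(N,2)$, continuously through the angle $2\pi/m$. The hulls of distinct vertex subsets stay a positive distance apart. So a continuous rule must keep the same vertex labels throughout.

The final polygon equals the initial one, so the kept labels are invariant under a cyclic shift. The rule therefore keeps all $m$ vertices, a contradiction.

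For (b), comparing areas on the sphere gives a unit vector $e$ at angle at least $\theta=c_DN^{-1/(D-1)}$ from every given direction and its negative. Let $K$ be the convex hull of the unit ball of $e^\perp$ and the point $\frac12(\sin\theta)e$.

In each given unit direction, the ball attains a value of at least $\sin\theta$, which exceeds the value at the extra point. So all retained points lie in $e^\perp$, and the error is at least $\frac12\sin\theta$. ∎

*Proof of Theorem 4.* Use one observation and identity transitions. Then $\Phi=\operatorname{conv}\{F_a\}/(1-\gamma)$, and $\operatorname{conv}\{F_a\}$ can approximate any compact convex set arbitrarily well. It therefore suffices to find a fixed compact convex set $K_*$ for which every $N$-vertex approximation has error at least $cN^{-2/n}$. Here $n$ is $dk-1$ for the first claim and $d+k-2$ for the second.

In both cases we test directions indexed by $y\in[-1,1]^n$.

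- For the first claim, fix one entry of $M$ at 1, and let $y$ list the other entries. Matrices then induce exactly the affine functions of $y$. Uniform error in these directions is at most $dk$ times the Hausdorff error.
- For the second claim, let two blocks of $y$ be affine coordinates on boxes inside $\Delta_d$ and $\Delta_k$. Matrices then induce exactly the functions that are affine in each block.

Fix a small $\beta=\beta(n)\le1/2$. Let $K_*$ be the convex hull of the matrices that induce the functions $s\cdot y-|s|^2/2$, for $s\in[-\beta,\beta]^n$. The maximum $f$ of these functions equals $|y|^2/2$ on $[-\beta,\beta]^n$, and it lies between $0$ and $n\beta$ on $[-1,1]^n$.

Suppose the maximum of $N$ induced functions approximates $f$ within $\xi$. We may assume $\xi\le\beta$, since otherwise the bound already holds. Let $g$ be one of these functions that is maximal at some $y_0\in[-\beta,\beta]^n$. Then $g(y_0)\ge-\beta$, and $g\le(n+1)\beta$ on $[-1,1]^n$.

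The Hessian of $g$ is constant and has zero diagonal. For $i\ne j$ and $v=(e_i\pm e_j)/2$,
$$\pm\tfrac12\partial_i\partial_jg=g(y_0+v)+g(y_0-v)-2g(y_0)\le2(n+2)\beta.$$
So, for $\beta$ small enough, $f-g$ has Hessian $\succeq I/2$ on $[-\beta,\beta]^n$.

Now $f-g\ge-\xi$ everywhere, and $f-g\le\xi$ wherever $g$ is maximal. If $g$ is maximal at two points $y,y'\in[-\beta,\beta]^n$, evaluating at their midpoint gives
$$-\xi\le\xi-|y-y'|^2/16.$$
So $N$ sets of diameter at most $\sqrt{32\xi}$ cover $[-\beta,\beta]^n$. Comparing volumes gives $\xi\ge cN^{-2/n}$. ∎
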